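# A Sparse Representer Theorem: Bounded Neighborhoods for Extreme Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two kinds of classifier compete in extreme multi-label classification (XMLC). One-versus-rest models fit separate coefficients for every label, whereas nearest-neighbor votes apply one short list of weights to all labels. Aoshima, Kobayashi, and Minami suggested that such a vote is a sparse, query-dependent form of the representer theorem, and left the mathematical relationship open. In this paper, we prove a *sparse representer theorem*. For any kernel bounded by one and any dataset, each entry has $2^{O(1/\epsilon)}$ neighbors and signed weights, computed without labels, that reproduce every unit-norm function to accuracy $\epsilon$ at all but $O(1/\epsilon^2)$ entries. Neither number depends on the dataset size, the dimension, or the number of labels, and both orders are optimal. Furthermore, for vectors with $s$ non-zero features, we give a linear-time index whose vote over $2^{O(s)}\gamma^{-4}$ neighbors makes a bounded number of mistakes on every linear label with margin $\gamma$. In particular, a neighborhood of fixed size attains an error rate of order $1/n$. Finally, we show that this last result requires negative weights, sparse features, and a neighborhood exponential in $s$.

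## 1 Introduction

Tagging and retrieval systems must rank a very large number of labels for each document. One-versus-rest linear classifiers do this accurately [2, 23], at the price of one optimization problem per label. By the representer theorem [20], the score of label $l$ has the form $\sum_j \alpha_{jl}\,x_j^\top x$, where $x_1,\dots,x_n$ are the training feature vectors. The coefficients $\alpha_{jl}$ depend on the label.

Aoshima, Kobayashi, and Minami [1] observed that a training-free vote can reach similar accuracy on sparse benchmarks. Their classifier has the form

$$\hat\eta(x)=\sum_{j=1}^n a_j(x)\,y_j, \tag{1}$$

where $y_j\in\{0,1\}^L$ is a label vector and at most $S$ of the weights $a_j(x)$ are non-zero. These weights depend on the query but not on the label. The authors interpreted (1) as a sparse generalization of the representer theorem, and posed the problem of making the connection precise [1, Subsection 3.6].

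The difficulty comes from rare labels. A guarantee that permits errors on a fixed fraction of the entries says nothing about a label rarer than that fraction, and it cannot usefully be summed over many labels. A trained large-margin classifier makes only a bounded number of leave-one-out errors per label, however large the dataset is. We ask whether a vote can do the same with a bounded neighborhood chosen before any label is seen.

In this paper, we answer this question.

1. For every bounded kernel, a bounded neighborhood reproduces each function of bounded norm with a bounded number of exceptions (Theorem 1). No assumption is made on the data.
2. For sparse feature vectors, the same holds for logistic models and for the labels of large-margin classifiers. The vote is computed online, in time per entry independent of the dataset size and the dimension (Theorem 2).
3. Both bounds in the first result have the optimal order (Theorem 3). The second result fails for non-negative weights and for dense features (Theorem 4).

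Section 2 reviews previous works. Section 3 constructs the votes and derives their statistical guarantees. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2 Previous Works

In this section, we review the closest results and the sources of the ideas that we use.

Classical convergence rates for nearest-neighbor methods deteriorate with the dimension [6]. Samworth [19] showed that negative weights improve these rates under additional smoothness, in fixed dimension and with a growing neighborhood. Local learning [7] fits a model on retrieved entries, and Basu et al. [4] analyze it under local regularity assumptions. Backurs et al. [3] predict Lipschitz functions in fixed dimension from a number of labels independent of the Lipschitz constant. Their guarantee is an additive bound on the average loss, rather than a bound on the number of exceptions.

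Existing sparse representer theorems [21, 22] concern a different kind of sparsity. They expand one fitted function in a few atoms, which depend on its labels and are the same for all queries.

Kernel ridge regression has the form (1) and satisfies dimension-free leave-one-out bounds [24], but its weights are dense. Maurey's sampling argument [17] sparsifies weights of bounded $\ell_1$ norm. However, the general bound on that norm for ridge penalty $\lambda$ is of order $\sqrt{n/\lambda}$. This route therefore needs $\lambda$ proportional to $n$, and then permits a constant fraction of exceptions.

Our first construction writes each entry in terms of the others, as in sparse subspace clustering [9], using the elastic net [25]. The additional step is to average over a geometric sequence of penalties, a device suggested by real interpolation [5]. Chevalier and Hrushovski [8] prove a qualitative result in a related spirit: under a scatteredness hypothesis, interpretable Hilbert spaces decompose into asymptotically free components.

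Our second construction uses sunflowers [10]. Füredi [11] and, with much better bounds, Janzer et al. [14] show that a constant fraction of the members of a set system have intersection-closed families of sunflower kernels. We use their idea of covering a maximal sunflower by its petals, but we need a structure that serves all entries online. The weights come from Möbius inversion [18]. Inclusion–exclusion formulas of quasi-polynomial size were obtained by Goaoc et al. [12].

To our knowledge, no earlier result gives label-independent weights for which both the neighborhood size and the number of exceptions are independent of the dataset size and the dimension.

## 3 Method

In this section, we first formulate the problem. Then, we treat general kernels and sparse feature vectors. Finally, we derive bounds for unseen queries and discuss relationships to other methods.

### 3.1 Mathematical Formulation

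Let $x_1,\dots,x_N$ be feature vectors, with repetitions allowed. For integers $S,\lambda\ge1$, an *$(S,\lambda)$-vote* is a matrix $A\in\mathbb R^{N\times N}$ such that, for every $i$,

$$A_{ii}=0,\qquad |\{j:A_{ij}\ne0\}|\le S,\qquad \sum_jA_{ij}^2\le\frac1\lambda .$$

Row $i$ holds the weights in (1) when $x_i$ is the query. The last condition controls label noise. For noiseless labels, one may take $\lambda=1$.

The number of *exceptions* of a real function $f$ is

$$\mathrm{Err}_\epsilon(A,f):=\Big|\Big\{i:\Big|f(x_i)-\sum_jA_{ij}f(x_j)\Big|>\epsilon\Big\}\Big|.$$

We seek one matrix $A$ for which this number is bounded for every $f$ in a model. The exceptional entries may depend on $f$.

### 3.2 Sparse Representer Theorem

Let $\kappa$ be a positive semidefinite kernel with $\kappa(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. Examples are the cosine similarity and the Jaccard–cosine kernel of [1, Lemma 1]. Put

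$$\phi_j:=\kappa(x_j,\cdot),\qquad \psi_j:=(\phi_j,\sqrt\lambda\,e_j)\in\mathcal H\oplus\mathbb R^N .$$

Fix an integer $m\ge2$, and let $S=2\lambda4^m$. Row $i$ is constructed in three steps.

1. For $t=1,\dots,m$, compute the unique minimizer
$$a^{i,t}:=\operatorname*{argmin}_{a\in\mathbb R^N,\ a_i=0}\ \Big\|\phi_i-\sum_ja_j\phi_j\Big\|^2+\lambda\|a\|_2^2+2^{1-t}\|a\|_1. \tag{2}$$
2. Form the average $\bar a^i:=m^{-1}\sum_{t=1}^m a^{i,t}$.
3. Choose a row with at most $S$ non-zero entries, supported within the support of $\bar a^i$, such that
$$\Big\|\sum_j(A_{ij}-\bar a^i_j)\psi_j\Big\|\le\frac1m. \tag{3}$$

The proof shows that Step 3 can be carried out by sampling.

**Theorem 1 (Sparse Representer Theorem).** *The matrix $A$ is a $(2\lambda4^m,\lambda)$-vote. For every $f\in\mathcal H$ and every non-empty $U\subseteq\{1,\dots,N\}$,*

$$\frac1{|U|}\sum_{i\in U}\Big|f(x_i)-\sum_jA_{ij}f(x_j)\Big|\le4\|f\|\left(\frac1m+\sqrt{\frac\lambda{|U|}}\right). \tag{4}$$

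*In particular, let $0<\epsilon\le B$ and $m=\lceil8B/\epsilon\rceil$. Then $S=\lambda2^{O(B/\epsilon)}$, and every $f$ with $\|f\|\le B$ satisfies*

$$\mathrm{Err}_\epsilon(A,f)\le64\lambda\|f\|^2/\epsilon^2 .$$

The residual vectors $\phi_i-\sum_jA_{ij}\phi_j$ need not be short, because an entry may be far from the span of all the others. The theorem says that only a few residuals can point in any one direction.

The mechanism is as follows. A residual from level $t$ of (2) has inner product at most $2^{-t}$ with every other augmented vector $\psi_j$. Residuals from lower levels are combinations of these vectors with $\ell_1$ norm typically well below $2^t$. Hence, residuals of different entries are nearly orthogonal on average over the levels.

### 3.3 Exploiting the Sparsity of Feature Vectors

Theorem 1 reproduces linear scores. Labels and logistic probabilities are non-linear functions of those scores, and this is where sparsity is needed.

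Call a dataset *$s$-sparse* if each $x_i\in\mathbb R^d$ has norm at most one and at most $s$ non-zero coordinates. Let $\mathcal F_B$ be the model of all functions

$$f(x)=g(Wx),\qquad \|W\|_F\le B,\qquad g\text{ real-valued and $1$-Lipschitz}.$$

Here, $\|\cdot\|_F$ is the Frobenius norm, and $W$ may have any number of rows. The model includes linear and logistic functions with arbitrary intercepts.

We use a resolution $\tau$ and a capacity $k$, both specified in the proof. Each vector is converted into a set of at most $s$ *tokens*:

$$\mathrm{Tok}(x):=\{(j,\lfloor x_j\sqrt s/\tau\rfloor):x_j\ne0\}.$$

For each token set $I$, the index stores a list $\mathrm{List}(I)$ of entry IDs and a token set $P(I)$. Both are initially empty. When entry $i$ arrives, put $X=\mathrm{Tok}(x_i)$ and make two definitions.

- A set $I\subseteq X$ is *open* if $|\mathrm{List}(I)|<k$ and $X\cap P(I)=\emptyset$.
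- A set $C\subseteq X$ is *admissible* if no subset of $C$ is open, and $X\cap P(I)\subseteq C$ for every $I\subseteq C$.

The family $\mathcal A$ of admissible sets is closed under intersection. We take coefficients from the following lemma.

**Lemma 1 (Inclusion–Exclusion).** *Let $\mathcal A$ be an intersection-closed family of subsets of a set of size at most $s$.*

*(a) There are integers $(c_C)_{C\in\mathcal A}$ with $\sum|c_C|\le3^s$ such that $\sum_{C\supseteq I}c_C=1$ for every set $I$ contained in a member of $\mathcal A$.*

*(b) If the identity is required only for singletons $I$, then one can achieve $\sum|c_C|\le(2s)^{\log_2(2s)}$.*

Row $i$ is defined by

$$A_{ij}:=\frac1k\sum_{C\in\mathcal A:\ j\in\mathrm{List}(C)}c_C. \tag{5}$$

Afterwards, for every open $I$, we append $i$ to $\mathrm{List}(I)$ and add $X\setminus I$ to $P(I)$. Thus, each list is a sunflower: its token sets contain $I$ and are pairwise disjoint outside $I$.

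**Theorem 2 (Online Vote for Sparse Features).** *Let $0<\epsilon\le B$. For suitable $\tau$ and $k$, the rule (5) with Lemma 1(a) gives, on every $s$-sparse dataset in every order, an $(S,\lambda)$-vote with*

$$S=2^{O(s)}\big(\lambda+(B/\epsilon)^4\big),\qquad \mathrm{Err}_\epsilon(A,f)\le(2^ssS)^{s+1}\quad\text{for all }f\in\mathcal F_B .$$

*With Lemma 1(b), the same exception bound holds for all linear functions of norm at most $B$, with*

$$S=(2s)^{O(\log 2s)}\big(\lambda+(B/\epsilon)^4\big).$$

*In both cases, row $i$ uses only earlier entries. Computing it and updating the index take $2^{O(s)}+O(S)$ arithmetic and dictionary operations.*

We say that a label has *margin* $\gamma$ if it equals $\mathbb 1[w^\top x+b>0]$, where $\|w\|\le1$ and $|w^\top x_i+b|\ge\gamma$ for all entries.

**Corollary 1 (Mistake Bound).** *Let $0<\gamma\le1$. On any $s$-sparse sequence, the vote (5) with $S=2^{O(s)}\gamma^{-4}$, thresholded at $1/2$, makes at most $2^{O(s^2)}\gamma^{-4(s+1)}$ mistakes on each label of margin $\gamma$.*

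As with the perceptron, this bound does not depend on the length of the sequence or on the dimension. Here, however, the index never reads a label.

### 3.4 Error Rates for Unseen Queries

Let $(X_j,Y_j)$, $j=1,\dots,n$, and $(X,Y)$ be independent and identically distributed. Put $\eta_l(x):=\mathbb P[Y_l=1\mid X=x]$. We obtain the weights in (1) in either of two ways.

(i) We apply Theorem 1 to the query and the training entries. We assume $\|\eta_l\|\le B$, and put $R_l=64\lambda\|\eta_l\|^2/\epsilon^2$.

(ii) For $s$-sparse data, we build the index of Theorem 2 on a prefix of the training set whose length is uniform on $\{0,\dots,n\}$. We assume that $\eta_l$ agrees almost surely with a member of $\mathcal F_B$, and put $R_l=(2^ssS)^{s+1}$.

**Proposition 1 (Error Rate and Precision@$K$).** *In both cases,*

$$\mathbb P\big[|\hat\eta_l(X)-\eta_l(X)|>2\epsilon\big]\le p_l:=\frac{R_l}{n+1}+2e^{-2\lambda\epsilon^2}.$$

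*If label $l$ is a function of $X$, then $\mathbb P[|\hat\eta_l(X)-Y_l|>\epsilon]\le R_l/(n+1)$. Furthermore, for every $K\le L$, the expected Precision@$K$ of the vote is within $4\epsilon+\sum_lp_l$ of the Bayes optimum.*

Thus, a fixed neighborhood size gives the rate $1/n$ for noiseless labels. With noise, a neighborhood of size $O(\log(Ln))$ gives the same rate up to logarithmic factors, for fixed $B$, $\epsilon$, and $s$.

### 3.5 Relationships to Other Methods

First, the classical representer theorem has coefficients that are shared by all queries and specific to one function. Theorem 1 exchanges these roles: its coefficients are shared by all functions and specific to one query. Since (4) is uniform in $f$, it also applies to the scores of one-versus-rest classifiers trained on the same entries.

Second, the index in Subsection 3.3 is an inverted index, as in the vector space model. Its keys are token sets, and each posting list is cut to $k$ entries that have nothing in common except the key.

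Finally, the method of [1] uses non-negative weights, as do forests viewed as adaptive nearest-neighbor methods [15]. Theorem 4(a) below shows that the mistake bound of Corollary 1 is impossible under this restriction, even if the weights are learned from the labels.

## 4 Lower Bounds

In this section, we examine which features of the constructions are necessary.

### 4.1 Settings

The lower bounds allow each entry to use any other entry, so they also apply to online rules. Some of them hold for rules more general than votes.

A *local rule* of size $S$ selects, for each entry, at most $S$ other entries. It predicts a label by applying a Boolean function to the values of that label on the selected entries. The selection and the function may depend on the entry and on all feature vectors, but they are the same for all labels.

### 4.2 Results

**Theorem 3 (Optimality of Theorem 1).** *Let $0<\epsilon\le1/6$ and $D=\lfloor1/(6\epsilon)\rfloor$.*

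*(a) Suppose that $1\le S\le\sqrt{2^{D-1}/D}$. For every $p$, there are $N=2^p$ unit vectors such that every matrix $A$ with zero diagonal and at most $S$ non-zero entries per row has*

$$\mathrm{Err}_\epsilon(A,f)\ge p/2-S$$

*for some linear $f$ of norm one.*

*(b) For every $\lambda$, there is a dataset of unit vectors on which every $(S,\lambda)$-vote, for any $S$, has $\mathrm{Err}_\epsilon(A,f)\ge\lambda/(36\epsilon^2)$ for some linear $f$ of norm one.*

Hence, the smallest neighborhood size that permits a bounded number of exceptions is $2^{\Theta(1/\epsilon)}$.

**Theorem 4 (Necessity of Signs and Sparsity).**

*(a) For every $s$ and infinitely many $N$, there is an $s$-sparse dataset with the following property. For any non-negative $A$ with zero diagonal and any thresholds $b_i$, the prediction $\mathbb 1[\sum_jA_{ij}y_j>b_i]$ makes at least $N^{1-4/s}/4$ mistakes on some label $y$ of margin $1/(2\sqrt s)$.*

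*(b) Let $s$ be even and $S\le\frac12\binom s{s/2}$. For infinitely many $N$, there is an $s$-sparse dataset on which every local rule of size $S$ makes at least $N^{2/(s+2)}/4$ mistakes on some label of margin $1/(2s)$.*

*(c) For all positive integers $s,q,S$, there is an $s$-sparse dataset on which every local rule of size $S$ makes at least $q^s/4$ mistakes on some label of margin $1/(2s\sqrt q)$.*

*(d) For every $p$, there are $2^p$ unit vectors on which every local rule of size $S$ makes at least $p/2-S$ mistakes on some label of margin $1/16$.*

Table 1 summarizes the comparison.

**Table 1.** Neighborhood size needed for a number of exceptions independent of $N$ ($\lambda=1$).

| Setting | Sufficient | Necessary |
|---|---|---|
| Any kernel, unit norm, accuracy $\epsilon$ | $2^{O(1/\epsilon)}$ | $2^{\Omega(1/\epsilon)}$ |
| $s$-sparse features, margin $1/(2s)$ | $2^{O(s)}$ | $2^{\Omega(s)}$ |
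| Same, non-negative weights, $s\ge5$ | – | no size suffices |
| Dense features, margin $1/16$ | – | unbounded |

## 5 Conclusion

In this paper, we proved a sparse, query-dependent representer theorem and determined the order of its neighborhood size and its number of exceptions. For sparse feature vectors, we extended it to one-versus-rest labels through an index that needs no training.

These results establish what a vote can do in principle. The constants are too large for direct use at benchmark sparsities, and the theorems do not explain the empirical accuracy of the particular non-negative weights in [1].

Two questions remain open. The first is whether a neighborhood of size polynomial in $1/\epsilon$ suffices when $N^\delta$ exceptions are allowed, for a fixed $0<\delta<1$. The second is whether the factor $2^{O(s^2)}$ in Corollary 1 can be reduced. By Theorem 4(c), the exponent of $1/\gamma$ there must remain linear in $s$.

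## Appendix A Proofs

### Proof of Theorem 1

Define $a^{i,t}$ by (2) for all $t\ge1$, and put

$$r^{i,t}:=\phi_i-\sum_ja_j^{i,t}\phi_j,\qquad \rho^{i,t}:=\psi_i-\sum_ja_j^{i,t}\psi_j,\qquad b_{i,t}:=2^{-t}\|a^{i,t}\|_1 .$$

*Optimality conditions.* Since $a_i=0$, the quadratic part of (2) equals $\|\psi_i-\sum_ja_j\psi_j\|^2-\lambda$. Therefore, for $j\ne i$, the number $2^t\langle\rho^{i,t},\psi_j\rangle$ is a subgradient of $|\cdot|$ at $a_j^{i,t}$. This gives

$$|\langle\rho^{i,t},\psi_j\rangle|\le2^{-t}\quad(j\ne i),\qquad \langle\rho^{i,t},\psi_i\rangle=\|\rho^{i,t}\|^2+b_{i,t}. \tag{6}$$

Expanding the second identity yields

$$\|r^{i,t}\|^2+\lambda\|a^{i,t}\|_2^2+b_{i,t}=\langle r^{i,t},\phi_i\rangle\le\|r^{i,t}\| .$$

Hence, $\|r^{i,t}\|\le1$. Since $\langle\rho^{i,t},\psi_i\rangle=\lambda+\langle r^{i,t},\phi_i\rangle$, we obtain

$$\lambda\|a^{i,t}\|_2^2\le\tfrac14,\qquad 0\le\langle\rho^{i,t},\psi_i\rangle\le2\lambda. \tag{7}$$

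Let $v_t\in[0,1]$ be the minimum value in (2). Using $a^{i,t}$ as a candidate at level $t+1$ shows that $v_{t+1}\le v_t-b_{i,t}$. Thus,

$$\sum_{t=1}^mb_{i,t}\le1. \tag{8}$$

*Sparsification.* By (8), $\ell:=\|\bar a^i\|_1\le2^m/m$. If $\ell=0$, take the zero row. Otherwise, draw $S$ independent indices $j$ with probabilities $|\bar a^i_j|/\ell$, and let the row be the average of the vectors $\ell\,\mathrm{sign}(\bar a^i_j)e_j$. Its mean is $\bar a^i$. Since $\|\psi_j\|^2\le2\lambda$,

$$\mathbb E\Big\|\sum_j(A_{ij}-\bar a^i_j)\psi_j\Big\|^2\le\frac{2\lambda\ell^2}S\le\frac1{m^2}.$$

Some tuple of indices therefore satisfies (3). To obtain a deterministic measurable rule, take the lexicographically first such tuple.

The second component of (3) and the first bound in (7) show that the row has norm at most $(1/2+1/m)/\sqrt\lambda\le1/\sqrt\lambda$. Hence, $A$ is an $(S,\lambda)$-vote.

*Sums of residuals.* Fix $U$, put $u=|U|$, and fix signs $\sigma_i$ for $i\in U$. Define $V_0=0$ and

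$$\beta^t:=\sum_{h=1}^t\sum_{i\in U}\sigma_i(e_i-a^{i,h}),\qquad V_t:=\sum_j\beta_j^t\psi_j=\sum_{h=1}^t\sum_{i\in U}\sigma_i\rho^{i,h}.$$

The second component of $V_t$ gives $\|\beta^t\|_2\le\|V_t\|/\sqrt\lambda$. By (8),

$$\sum_{t=1}^m2^{-t}\|\beta^t\|_1\le\sum_{i\in U}\sum_{h=1}^m2^{1-h}\big(1+2^hb_{i,h}\big)\le4u. \tag{9}$$

Next, by (6), (7), and the Cauchy–Schwarz inequality,

$$\begin{aligned}
\langle V_t-V_{t-1},V_t\rangle&=\sum_{i\in U}\sigma_i\sum_j\beta_j^t\langle\rho^{i,t},\psi_j\rangle\\
&\le u2^{-t}\|\beta^t\|_1+2\lambda\sum_{i\in U}|\beta_i^t|\\
&\le u2^{-t}\|\beta^t\|_1+2\sqrt{\lambda u}\,\|V_t\| .
\end{aligned}$$

Let $M=\max_{t\le m}\|V_t\|$. We sum the inequality $\|V_t\|^2-\|V_{t-1}\|^2\le2\langle V_t-V_{t-1},V_t\rangle$ up to a maximizing index. With (9), this gives

$$M^2\le8u^2+4m\sqrt{\lambda u}\,M,\qquad\text{so}\qquad M\le\sqrt8\,u+4m\sqrt{\lambda u}.$$

*Conclusion.* Choose $\sigma_i$ to be the sign of $f(x_i)-\sum_jA_{ij}f(x_j)$. Since $f(x_j)=\langle(f,0),\psi_j\rangle$, condition (3) gives

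$$\sum_{i\in U}\Big|f(x_i)-\sum_jA_{ij}f(x_j)\Big|\le\|f\|\,\frac{\|V_m\|+u}m\le\|f\|\Big(\frac{4u}m+4\sqrt{\lambda u}\Big).$$

This is (4). If $U$ is the set of exceptions and is non-empty, then (4) yields $\epsilon<\epsilon/2+4\|f\|\sqrt{\lambda/u}$. This proves the last assertion. ∎

### Proof of Lemma 1

(a) Starting from the maximal members, define $c_C:=1-\sum_{C'\in\mathcal A,\,C'\supsetneq C}c_{C'}$. Set $c_C=0$ outside $\mathcal A$, and put $z(I):=\sum_{C\supseteq I}c_C$.

If some member contains $I$, then there is a least such member, and its defining equation gives $z(I)=1$. Otherwise, $z(I)=0$. Möbius inversion on the subsets of the ground set gives

$$c_C=\sum_{I\supseteq C}(-1)^{|I\setminus C|}z(I).$$

There are at most $3^s$ pairs $C\subseteq I$, which proves the bound.

(b) We prove the following claim by induction on $h$. Suppose that $Z\subseteq C_1\cup\dots\cup C_r$, $|Z|\le s$, and $|Z|<2^h$. Then some integer combination $Q$ of indicators of intersections of one or more of the $C_i$ equals one on $Z$, and its coefficients have absolute sum at most $(2s)^h-1$.

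For $h=0$, or whenever $Z$ is empty, take $Q=0$. For $h\ge1$, there are two cases.

Suppose that some $C_i$ contains at least half of $Z$. Apply the induction hypothesis to $Z\setminus C_i$ to obtain $Q'$, and take

$$Q=\mathbb 1_{C_i}+(1-\mathbb 1_{C_i})Q'.$$

The absolute sum is at most $2(2s)^{h-1}-1$.

Otherwise, pass to a subcover with $r\le s$. For each $i$, apply the induction hypothesis to $Z\cap C_i\cap\bigcup_{j<i}C_j$ and the sets $C_1,\dots,C_{i-1}$ to obtain $Q_i$. This function vanishes outside $\bigcup_{j<i}C_j$, so on $Z\cap C_i$ it is the indicator of that union. Hence,

$$Q=\sum_i\mathbb 1_{C_i}(1-Q_i)$$

equals one on $Z$. The absolute sum is at most $s(2s)^{h-1}\le(2s)^h-1$.

Taking $Z=\bigcup\mathcal A$ and $h=\lfloor\log_2s\rfloor+1$ completes the proof. ∎

### Proof of Theorem 2

Let $\Lambda$ be the bound on $\sum|c_C|$ in the part of Lemma 1 being used. Set

$$\tau=\frac\epsilon{8B\Lambda},\qquad q=\frac{4s^{3/2}}{\tau^3},\qquad k=\Big\lceil\frac{4B\Lambda q}\epsilon+\lambda\Lambda^2\Big\rceil,\qquad S=k\min\{2^s,\lfloor\Lambda\rfloor\}.$$

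Then $k=O\big(s^{3/2}\Lambda^4(\lambda+(B/\epsilon)^4)\big)$, which gives the stated sizes.

*The matrix is a vote.* If $C$ is admissible, then $X\cap P(C)\subseteq C$. Since $P(C)$ is disjoint from $C$, it is disjoint from $X$. Since $C$ is not open, its list must have exactly $k$ entries.

At most $\min\{2^s,\lfloor\Lambda\rfloor\}$ of the integers $c_C$ are non-zero. Hence, row (5) has at most $S$ non-zero entries, all earlier than $i$, and its norm is at most $\Lambda/\sqrt k\le1/\sqrt\lambda$. Only subsets of $X$ and tokens of $X$ are looked up, which gives the operation count.

*Reduction to few tokens.* Fix $f(x)=g(Wx)$, and let $W_j$ be the columns of $W$. Call $j$ *heavy* if $\|W_j\|>B\tau/\sqrt s$. There are at most $s/\tau^2$ heavy coordinates, and each has at most $4\sqrt s/\tau$ possible tokens. Thus, the set $J$ of tokens with a heavy coordinate satisfies $|J|\le q$.

For a token set $C$, define

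$$F(C):=g\Big(\sum_{(j,v)\in C\cap J}\frac{\tau v}{\sqrt s}W_j\Big).$$

Rounding moves an entry $x$ by at most $\tau$. The other coordinates contribute at most $\|x\|_1B\tau/\sqrt s\le B\tau$ to $Wx$. Therefore,

$$|f(x)-F(\mathrm{Tok}(x))|\le2B\tau. \tag{10}$$

The rounded vector has norm at most two, so $|F(\mathrm{Tok}(x))-F(C)|\le2B$ whenever $C\subseteq\mathrm{Tok}(x)$. This difference is zero unless $\mathrm{Tok}(x)\setminus C$ meets $J$. Within $\mathrm{List}(C)$, these sets are pairwise disjoint, so at most $q$ of them meet $J$. Hence, for every admissible $C$,

$$\Big|\frac1k\sum_{j\in\mathrm{List}(C)}f(x_j)-F(C)\Big|\le2B\tau+\frac{2Bq}k. \tag{11}$$

*Good entries.* Call entry $i$ *good* if $T:=X\cap J$ is contained in an admissible set. For $C\subseteq X$, the value $F(C)$ depends only on $C\cap T$. Thus, there are numbers $\hat F(I)$ such that $F(C)=\sum_{I\subseteq C\cap T}\hat F(I)$. For a good entry, Lemma 1(a) gives

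$$\sum_{C\in\mathcal A}c_CF(C)=\sum_{I\subseteq T}\hat F(I)\sum_{C\supseteq I}c_C=F(X).$$

For linear $f$, take $g$ to be the identity. Then $\hat F$ is supported on singletons, so Lemma 1(b) suffices.

By (10) and (11), the error at a good entry is at most

$$2B\tau+\Lambda\Big(2B\tau+\frac{2Bq}k\Big)\le\epsilon .$$

*Counting the other entries.* Let $P^*(I)$ be the value of $P(I)$ after the whole dataset has been processed. It has at most $sk$ elements.

Call $\emptyset$ *reachable*. If $C$ is reachable and $|C|<s$, call $C\cup\{t\}$ reachable for every token

$$t\in J\cup\bigcup_{I\subseteq C}P^*(I).$$

Each step has at most $q+2^{s-1}sk$ choices. Since $1+q\le k$, the number of reachable sets is at most

$$(1+q+2^{s-1}sk)^s\le(2^ssk)^s.$$

Suppose that entry $i$ is not good, and consider the index at its arrival. Start from $C=X\cap J$, which is reachable. As long as some $I\subseteq C$ has a token of $X\cap P(I)$ outside $C$, add that token to $C$. This ends at a reachable set $C\subseteq X$ that satisfies the second condition for admissibility.

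Since entry $i$ is not good, $C$ is not admissible, so it has an open subset $I$. Consequently, $i$ is appended to the list of a subset of a reachable set. There are at most $2^s(2^ssk)^s$ such lists, and each receives at most $k$ entries. Thus,

$$\mathrm{Err}_\epsilon(A,f)\le2^sk(2^ssk)^s\le(2^ssS)^{s+1}.\qquad∎$$

### Proof of Corollary 1

On the dataset, the label equals $\frac12+(w^\top x+b)/(2\gamma)$ clipped to $[0,1]$. This function belongs to $\mathcal F_{1/\gamma}$. Apply Theorem 2 with $B=1/\gamma$, $\epsilon=1/3$, and $\lambda=1$. ∎

### Proof of Proposition 1

Consider $n+1$ independent feature vectors. In case (i), apply the rule to each of them, using the others in their inherited order as the training set. The resulting matrix satisfies Theorem 1. By exchangeability, each row is an exception for $\eta_l$ with probability at most $R_l/(n+1)$.

In case (ii), the query and the random prefix have the same distribution as a uniformly chosen round of the online procedure on $n+1$ entries. Thus, in both cases,

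$$\mathbb P\Big[\Big|\eta_l(X)-\sum_ja_j(X)\eta_l(X_j)\Big|>\epsilon\Big]\le\frac{R_l}{n+1}.$$

This proves the noiseless assertion.

Given the features and the prefix length, the weights are fixed and have squared norm at most $1/\lambda$. Hoeffding's inequality gives

$$\mathbb P\Big[\Big|\sum_ja_j(X)\big(Y_{jl}-\eta_l(X_j)\big)\Big|>\epsilon\Big]\le2e^{-2\lambda\epsilon^2},$$

which proves the first assertion.

Finally, outside an event of probability at most $\sum_lp_l$, all scores are within $2\epsilon$ of the label probabilities. The $K$ largest scores then select labels whose average probability is within $4\epsilon$ of the largest possible. On the exceptional event, the loss is at most one. ∎

### Proof of Theorem 3

(a) Write $\Delta$ for the Hamming distance on $\{-1,1\}^p$. For $\theta\in[-1,1]$, define

$$\phi_\theta(z):=\bigotimes_{i=1}^p\Big(\sqrt{\tfrac{1+\theta}2},\ z_i\sqrt{\tfrac{1-\theta}2}\Big),\qquad\text{so that}\qquad\langle\phi_\theta(z),\phi_\theta(z')\rangle=\theta^{\Delta(z,z')}, \tag{12}$$

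with $0^0=1$.

We use a measure of the kind constructed by Méla [16]. Bernstein's inequality states that $|Q'(0)|\le2D\max_{|\theta|\le1/2}|Q(\theta)|$ for real polynomials of degree at most $D$. By finite-dimensional duality, there is a finitely supported signed measure $\mu$ on $[-1/2,1/2]$, with total variation $G\le2D$, such that $\int Q\,d\mu=Q'(0)$ for these polynomials. Its moments $h(j)=\int\theta^jd\mu$ satisfy

$$h(1)=1,\qquad|h(j)|\le D2^{-D}\quad(j\ne1).$$

Put $\theta_0=1/(2S)$. The dataset consists of the unit vectors

$$x_z:=\frac1{\sqrt2}\Big(\phi_{\theta_0}(z),\ \big(\sqrt{|\mu(\theta)|/G}\;\phi_\theta(z)\big)_\theta\Big).$$

For each vertex $c$, consider the unit weight vectors

$$\Big(0,\ \big(\mathrm{sign}\,\mu(\theta)\sqrt{|\mu(\theta)|/G}\;\phi_\theta(c)\big)_\theta\Big)\qquad\text{and}\qquad(\phi_{\theta_0}(c),0).$$

They define the linear functions

$$f_c(x_z)=\frac{h(\Delta(c,z))}{\sqrt2\,G},\qquad f'_c(x_z)=\frac{\theta_0^{\Delta(c,z)}}{\sqrt2}.$$

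Fix a row $z$, and let $M$ be its largest absolute entry. We use the fact that two distinct vertices have at most two common neighbors.

Suppose that $M\le S$. At least $p-2S$ neighbors $c$ of $z$ are adjacent to no vertex in the support of the row. For each of them, the error on $f_c$ is at least

$$\frac{1-S^2D2^{-D}}{\sqrt2\,G}\ge\frac1{4\sqrt2\,D}>\epsilon .$$

Suppose that $M>S$, attained at $z^*$. The error involves at most $S$ vertices other than $z^*$, including $z$, each with a coefficient of absolute value at most $M$. At least $p-2S$ neighbors $c$ of $z^*$ are at distance at least two from all these vertices. For each of them, the error on $f'_c$ is at least

$$\frac{M(\theta_0-S\theta_0^2)}{\sqrt2}=\frac M{4\sqrt2\,S}>\epsilon .$$

Thus, the $2^{p+1}$ functions have at least $2^p(p-2S)$ exceptions in total. One of them has at least $p/2-S$.

(b) Take $r=\lceil1/(4\epsilon^2)\rceil-1$ orthonormal vectors, each repeated $\lceil\lambda/4\rceil$ times. Note that $r\ge2/(9\epsilon^2)$. Let $f$ take independent uniform values $\pm1/\sqrt r$ on these vectors, so that $\|f\|=1$.

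By the Cauchy–Schwarz inequality, a row puts total absolute weight at most $1/2$ on the other copies of its own vector. Given all the other signs, at least one choice of that vector's sign therefore produces an error of at least $1/(2\sqrt r)>\epsilon$. The expected number of exceptions is at least $r\lambda/8\ge\lambda/(36\epsilon^2)$. ∎

### Proof of Theorem 4

In (a)–(c), an entry is a string $z$ of length $s$ over an alphabet of size $v$. Its *words* are the pairs $(j,z_j)$, and its feature vector is their indicator divided by $\sqrt s$.

For a prime $v\ge s$ and $r\le s$, let $\mathrm{RS}(r)$ consist of the evaluations, at $s$ fixed points of $\mathbb F_v$, of all polynomials of degree less than $r$. It has $v^r$ entries, and any two of them share at most $r-1$ words.

(a) Use $\mathrm{RS}(\lfloor s/4\rfloor+1)$. For each word, take the label indicating its presence and the label indicating its absence. These $2sv$ labels have margin $1/(2\sqrt s)$.

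Fix row $i$, with total weight $Z$. For a word $t$ of entry $i$, let $Z_t$ be the weight on entries containing $t$. If both labels of $t$ are predicted correctly, then $Z_t>b_i\ge Z-Z_t$, so $Z_t>Z/2$. However, $\sum_tZ_t\le Zs/4$. Hence, at least $s/2$ words of each entry cause a mistake. Some label therefore has at least $N/(4v)\ge N^{1-4/s}/4$ mistakes.

For (b)–(d), we first consider the label that no entry has, which has margin one. If the rule errs on it at $N/2$ or more entries, the claimed bound holds. Otherwise, at least $N/2$ entries predict zero when all their selected neighbors have value zero. Each such entry misses every label that it has and that none of its selected neighbors has.

(b) Use $\mathrm{RS}(s/2+1)$, and put $H=\binom s{s/2}$. Take the $Hv^{s/2}$ labels that require $s/2$ specified words in distinct positions. The normalized indicator of these words separates such a label with margin $1/(\sqrt2s)\ge1/(2s)$.

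Each entry has $H$ of these labels, and it shares at most one with any other entry. Hence, there are at least $(N/2)(H-S)\ge NH/4$ misses. Some label has at least $v/4=N^{2/(s+2)}/4$ of them.

(c) Use all $v^s$ strings, with $v=2Sq+1$. Choose independent uniform $q$-subsets $J_1,\dots,J_s$ of the alphabet, and let the label indicate that $z_j\in J_j$ for all $j$. The normalized indicator of these $sq$ words gives margin $1/(2s\sqrt q)$.

An entry is positive with probability $(q/v)^s$. Given this, any other fixed entry is positive with probability at most $(q-1)/(v-1)\le1/(2S)$. The expected number of misses is therefore at least $(N/2)(q/v)^s/2=q^s/4$.

(d) We use the known fact that Hamming distance one has a constant-margin representation (see [13]). Explicitly, with the notation of (12), put

$$x_z=\frac{(\phi_{1/2}(z),\phi_0(z))}{\sqrt2},\qquad w_c=\frac{(\phi_{1/2}(c),-\phi_0(c))}{\sqrt2}.$$

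Then $w_c^\top x_z$ equals $1/4$ if $\Delta(c,z)=1$, and is at most $1/8$ otherwise. Thus, each of the $N$ labels $\mathbb 1[\Delta(c,z)=1]$ has margin $1/16$.

Each entry has $p$ of these labels, and it shares at most two with any other entry. There are at least $(N/2)(p-2S)$ misses, so some label has at least $p/2-S$. ∎

## References

1. T. Aoshima, K. Kobayashi, and M. Minami. "Revisiting the Vector Space Model: Sparse Weighted Nearest-Neighbor Method for Extreme Multi-Label Classification." arXiv:1802.03938, 2018.
2. R. Babbar and B. Schölkopf. "DiSMEC: Distributed Sparse Machines for Extreme Multi-label Classification." *WSDM*, 2017.
3. A. Backurs, A. Blum, and N. Gupta. "Active Local Learning." *COLT*, 2020.
4. S. Basu, A. S. Rawat, and M. Zaheer. "Generalization Properties of Retrieval-based Models." arXiv:2210.02617, 2022.
5. J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.
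6. G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.
7. L. Bottou and V. Vapnik. "Local Learning Algorithms." *Neural Computation*, vol. 4, 1992.
8. A. Chevalier and E. Hrushovski. "Piecewise Interpretable Hilbert Spaces." arXiv:2110.05142, 2021.
9. E. Elhamifar and R. Vidal. "Sparse Subspace Clustering: Algorithm, Theory, and Applications." *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 35, 2013.
10. P. Erdős and R. Rado. "Intersection Theorems for Systems of Sets." *Journal of the London Mathematical Society*, vol. 35, 1960.
11. Z. Füredi. "On Finite Set-Systems Whose Every Intersection Is a Kernel of a Star." *Discrete Mathematics*, vol. 47, 1983.
12. X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, and M. Tancer. "Simplifying Inclusion–Exclusion Formulas." *Combinatorics, Probability and Computing*, vol. 24, 2015.
13. L. Hambardzumyan, H. Hatami, and P. Hatami. "Dimension-free Bounds and Structural Results in Communication Complexity." *Israel Journal of Mathematics*, vol. 253, 2023.
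14. B. Janzer, Z. Jin, B. Sudakov, and K. Wu. "Sunflowers and Ramsey Problems for Restricted Intersections." arXiv:2504.15264, 2025.
15. Y. Lin and Y. Jeon. "Random Forests and Adaptive Nearest Neighbors." *Journal of the American Statistical Association*, vol. 101, 2006.
16. J.-F. Méla. "Mesures ε-idempotentes de norme bornée." *Studia Mathematica*, vol. 72, 1982.
17. G. Pisier. "Remarques sur un résultat non publié de B. Maurey." *Séminaire d'Analyse Fonctionnelle*, 1980–1981.
18. G.-C. Rota. "On the Foundations of Combinatorial Theory I: Theory of Möbius Functions." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 2, 1964.
19. R. J. Samworth. "Optimal Weighted Nearest Neighbour Classifiers." *Annals of Statistics*, vol. 40, 2012.
20. B. Schölkopf, R. Herbrich, and A. J. Smola. "A Generalized Representer Theorem." *COLT*, 2001.
21. M. Unser. "A Unifying Representer Theorem for Inverse Problems and Machine Learning." arXiv:1903.00687, 2019.
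22. R. Wang, Y. Xu, and M. Yan. "Sparse Representer Theorems for Learning in Reproducing Kernel Banach Spaces." arXiv:2305.12584, 2023.
23. I. E. H. Yen, X. Huang, W. Dai, P. Ravikumar, I. Dhillon, and E. Xing. "PPDSparse: A Parallel Primal-Dual Sparse Method for Extreme Classification." *KDD*, 2017.
24. T. Zhang. "Leave-One-Out Bounds for Kernel Methods." *Neural Computation*, vol. 15, 2003.
25. H. Zou and T. Hastie. "Regularization and Variable Selection via the Elastic Net." *Journal of the Royal Statistical Society, Series B*, vol. 67, 2005.
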